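# Sharp Incoherence and Conditioning Thresholds for Hessian-Weighted Support Detection in Smoothed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Support detection algorithms for smoothed quantile regression alternate between refitting the model and ranking groups of covariates by a Hessian-weighted score. The recovery guarantee of Lv and Wang (2026) requires an incoherence constant to be sufficiently small. We determine how small. With $s^*$ active groups and a working model size $s\in[s^*,4s^*]$, the worst-case threshold for the incoherence of the block-whitened population Hessian is exactly $1/(2+\sqrt{s^*/s})$, which is $1/3$ at $s=s^*$. Incoherence can be dropped when the sparse condition number of the Hessian is below $R^*=2.709\ldots$, the root above one of $(R-1)^2(R+1)=4R$. At $s=s^*$ this constant is also exact: beyond it, heteroscedastic Gaussian errors can make the algorithm cycle forever, even with uncorrelated covariates. The positive results assume sub-Gaussian covariates, standard smoothness, growth and signal conditions, and an initial set that omits little signal. The counterexamples start from the empty set. The same thresholds hold for noiseless least squares, with no restriction on the omitted signal.

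## 1 Introduction

Grouped covariates arise in genomics, imaging and signal processing, and usually only a few groups affect the response. Active-set methods for the $\ell_0$ and $\ell_{2,0}$ penalties are attractive for such data because each iteration fits only a small model. Examples are hard thresholding pursuit (Foucart, 2011), support detection and root finding, or SDAR (Huang et al., 2018), and the group methods of Jiao et al. (2017) and Zhang et al. (2023).

Lv and Wang (2026) recently combined SDAR with the convolution-smoothed quantile loss (Fernandes et al., 2021; Tan et al., 2022). Their procedure selects groups first and variables second. Both stages scale each score by the corresponding diagonal block of the Hessian, so no step size is needed. Their Conditions (C5) and (C10) bound the density-weighted correlation between disjoint sets of covariates by an unspecified small constant $\kappa$. It is natural to ask how large $\kappa$ may be, and whether bounds on the eigenvalues and the error density could replace it.

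For least squares, two sufficient conditions are closest to this question.

* Huang et al. (2018) prove contraction under a condition on the sparse orthogonality constant $\theta_{s,s}$ and a sparse eigenvalue. Their condition forces $\theta_{s,s}<0.204$. It involves $2s$ columns while ours involves $3s$, so the two are not directly comparable.
* Foucart (2011) proves recovery when the restricted isometry constant satisfies $\delta_{3s}<1/\sqrt3$. For normalized columns, $\delta_{3s}$ is at most twice the incoherence constant of the same order, so incoherence below $0.288$ suffices.

The bound $\delta_{3s}<0.618$ of Zhao and Luo (2020) concerns thresholding without refitting. Sharp conditions involving orthogonality constants are known for $\ell_1$ minimization (Cai and Zhang, 2013), and rate-optimal signal conditions are known for sparse-group least squares (Liu et al., 2025). We are not aware of a sharp incoherence or conditioning threshold for Hessian-weighted support detection.

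This paper makes three contributions.

* We show that the incoherence threshold is $1/(2+\sqrt{s^*/s})$ for $s^*\le s\le4s^*$. The proof uses a weighted decoupling inequality in place of restricted isometry. At $s=s^*$ it covers matrices with $\delta_{3s}$ arbitrarily close to $2/3$.
* We show that, at $s=s^*$, the threshold for the sparse condition number is $R^*=2.709\ldots$. For uncorrelated standardized covariates, this is exactly the factor by which the error density at the target quantile may vary with the covariates.
* We prove both results for the sample algorithm. Below either threshold, under Conditions (A1)–(A4) of Section 2.3, it finds every active group in $O(\log n)$ iterations. Above either threshold, there are models with $p_n\gg n$ in which it fails with probability tending to one.

## 2 Methodology

### 2.1 Model Set-up and Notation

We observe $n$ independent copies of $(x,y)$, where
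$$
y=z^{\mathrm T}\theta^*+\epsilon,\qquad z=(1,x^{\mathrm T})^{\mathrm T},\qquad \theta^*=(\alpha^*,\beta^{*\mathrm T})^{\mathrm T},\qquad \mathbb P(\epsilon\le0\mid x)=\tau .
$$
The level $\tau\in(0,1)$ is fixed, and $f(\cdot\mid x)$ is the conditional density of $\epsilon$. The $p_n$ covariates form disjoint groups of size at most $p_{\max}$, indexed by $\mathcal C=\{1,\dots,J\}$. The intercept is block $0$, and $T^+=T\cup\{0\}$ for $T\subseteq\mathcal C$. Subscripts refer to blocks, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $S^*=\{j:\beta_j^*\ne0\}$, $s^*=|S^*|\ge1$ and $\vartheta_{\min}=\min_{j\in S^*}\|\beta_j^*\|$. The population Hessian and its whitened version are
$$
H=\mathbb E\{f(0\mid x)zz^{\mathrm T}\},\qquad G=D^{-1/2}HD^{-1/2},\qquad D=\operatorname{diag}(H_{00},\dots,H_{JJ}),
$$
where $D$ is assumed positive definite. For an integer $m$, the incoherence constant is
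$$
\omega_m=\max\{\|G_{AB}\|:\ A,B\subseteq T^+,\ A\cap B=\varnothing,\ |T|\le m\}.
$$
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues among the matrices $H_{T^+T^+}$ with $|T|\le m$. The sparse condition number is $R_m=\lambda_+/\lambda_-$. The signal omitted by a set $S$ is measured by
$$
a(S)=\|\beta^*_{S^*\setminus S}\|,\qquad a_D(S)=\Big(\sum_{j\in S^*\setminus S}\beta_j^{*\mathrm T}H_{jj}\beta_j^*\Big)^{1/2}.
$$

### 2.2 Support Detection and Its Population Version

Let $\rho_\tau$ be the check loss, $K$ a kernel and $K_h=h^{-1}K(\cdot/h)$. The smoothed loss is
$$
L(\theta)=\frac1n\sum_{i=1}^n(\rho_\tau*K_h)(y_i-z_i^{\mathrm T}\theta).
$$

> **Algorithm 1** (Lv and Wang, 2026). The inputs are a size $s\le s_{\max}$ and a set $S^0$ with $|S^0|\le s_{\max}$. For $k=0,1,\dots$:
>
> 1. Minimize $L$ over vectors supported on $(S^k)^+$. Call the minimizer $\hat\theta$.
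> 2. For $j\in\mathcal C$, put $\hat H_{jj}=\nabla_{jj}^2L(\hat\theta)$ and $\Delta_j=\hat H_{jj}^{1/2}\hat\theta_j-\hat H_{jj}^{-1/2}\nabla_jL(\hat\theta)$.
> 3. Let $S^{k+1}$ consist of the $s$ groups with the largest $\|\Delta_j\|$. Stop if $S^{k+1}=S^k$.

We break ties by index, and regard $S^k$ as constant after the algorithm stops. The second stage of Lv and Wang is the same iteration with singleton groups, run on the retained variables.

The *population iteration* replaces $L$ by $\frac12(\theta-\theta^*)^{\mathrm T}H(\theta-\theta^*)$. If $\theta^S$ is its refit on $S^+$, the error $v=\theta^*-\theta^S$ is characterized by
$$
(Hv)_j=0\quad(j\in S^+),\qquad v_j=\beta^*_j\quad(j\notin S^+).\tag{1}
$$
The population scores are the norms of
$$
u_j=H_{jj}^{1/2}\theta_j^S+H_{jj}^{-1/2}(Hv)_j .\tag{2}
$$
With $H=X^{\mathrm T}X/n$, this is also the iteration for noiseless least squares. For singleton groups and normalized columns it is SDAR. The intercept block may be omitted.

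For $t\ge1$, define
$$
\kappa(t)=\begin{cases}(2+t^{-1/2})^{-1},&1\le t\le4,\\[2pt] (1+\sqrt{2+1/t})^{-1},&t>4.\end{cases}
$$

**Proposition 1.** *Run the population iteration from any $S^0$ with $|S^0|\le s_{\max}$.*

*(i) Suppose $t\ge1$, $s\ge ts^*$, $m\ge s_{\max}+(1+t)s^*$ and $\omega_m\le\omega<1/2$. Put $\bar\omega=1-2\omega$. Then $a_D(S^{k+1})^2\le q_1\,a_D(S^k)^2$, where*
$$
q_1=M\omega^2,\qquad M=\max\Big\{\frac{1+1/(t\bar\omega)}{(1-\omega)^2},\ \frac{1+1/t}{\bar\omega}\Big\}.
$$
*Moreover, $q_1<1$ if and only if $\omega<\kappa(t)$.*

*(ii) Suppose $s\ge s^*$, $m\ge s_{\max}+2s^*$ and $R_m\le R$. Then $a(S^{k+1})^2\le q_2\,a(S^k)^2$, where*
$$
q_2=\frac{(R-1)^2(R+1)}{4R}.
$$
*Moreover, $q_2<1$ if and only if $R<R^*$.*

**Remark 1.** The omitted signal is either zero or bounded away from zero. A factor below one therefore gives $S^k\supseteq S^*$ after finitely many steps. The examples of Section 3 show that $\kappa(t)$, for $t\le4$, and $R^*$ cannot be increased. The remaining proofs are in the Supplementary Material below.

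### 2.3 Theoretical Results under Incoherence

The model, $m$ and $s_{\max}$ may depend on $n$. Put
$$
\zeta_n=m(p_{\max}\log n+\log J),\qquad \eta_n=\sqrt{\zeta_n/n}+h^2 .
$$
We use the following conditions, whose constants do not depend on $n$.

* **(A1)** For each unit vector $v$ supported on some $T^+$ with $|T|\le m$, the sub-Gaussian norm of $z^{\mathrm T}v$ is at most $C_0$. Also, $\lambda_-\ge c_0>0$.
* **(A2)** The kernel $K$ is a fixed, bounded, symmetric, Lipschitz probability density with a finite second moment. Almost surely, $f(r\mid x)\le f_u$ and $|f(r\mid x)-f(0\mid x)|\le l_0|r|$ for all $r$.
* **(A3)** $h\to0$ and $\zeta_n/(nh)\to0$.
* **(A4)** $\vartheta_{\min}\ge C_1\eta_n$. The initial set, which may depend on the data, satisfies $\mathbb P\{a(S^0)\le\rho_G\}\to1$.

Condition (A1) takes the place of the bounded-entry and eigenvalue assumptions of Lv and Wang. Condition (A2) admits the Gaussian, logistic and Epanechnikov kernels. When $m=O(s_{\max})$ and $p_n\ge n$, their Conditions (C7) and (C6) imply (A3) and (A4).

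**Theorem 1.** *Fix $t\ge1$ and $\kappa<\kappa(t)$. Assume (A1)–(A3), $m\ge s_{\max}+(1+t)s^*$ and $\omega_m\le\kappa$. There are positive constants $\rho_G,C_1,C_2$ such that, under (A4), the following holds with probability tending to one. For every $s\in[ts^*,s_{\max}]$,*
$$
S^k\supseteq S^*\qquad\text{for all }k\ge C_2\log n .
$$
*In particular, if $t=1$, $\kappa<1/3$ and $s=s^*$, then Algorithm 1 stops after $O(\log n)$ iterations and returns $S^*$.*

**Theorem 2.** *Fix a rational $t\ge1$, a number $\kappa>(2+t^{-1/2})^{-1}$ and $\rho_G>0$. Take $p_n=J=n^2$, $h=n^{-1/4}$ and any kernel as in (A2). There are fixed integers $s^*\ge2$ and $s=ts^*$, and a sequence of models, with the following properties.*

*(i) The covariates are bounded and centered, with unit variances. The error is Gaussian and independent of them.*

*(ii) For every fixed $m$, Conditions (A1)–(A3) hold and $\omega_m<\kappa$. The nonzero coefficients do not depend on $n$, and $\|\beta^*\|\le\rho_G$.*

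*(iii) With probability tending to one, Algorithm 1 started from $S^0=\varnothing$ stops at a set containing only one of the $s^*$ active variables.*

By (ii), Condition (A4) also holds for large $n$. The two theorems therefore identify the threshold when $s/s^*\le4$. It rises from $1/3$ at $s=s^*$ to $2/5$ at $s=4s^*$.

**Remark 2.** Condition (C5) of Lv and Wang bounds the off-diagonal blocks of the sample version of $H/f_l$, where $f_l\le f(0\mid x)$. That quantity changes when the covariates are rescaled, whereas the algorithm does not. A numerical threshold thus requires a normalization.

Suppose that $\mathbb Ex_jx_j^{\mathrm T}\succeq I$ for each group, and that (C5) counts the intercept as a group. Then $D\succeq f_lI$. Applying Chebyshev's inequality to a pair of directions attaining $\omega_m$ shows that (C5) implies $\omega_m\le\kappa+o(1)$ for $m\le2s_{\max}$. Under (A1)–(A4), any $\kappa<1/3$ therefore suffices when $s_{\max}\ge2s^*$.

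Conversely, take the models of Theorem 2 with $t=1$ and $s_{\max}$ fixed. Their sample Gram matrices converge uniformly in each entry, so they satisfy (C1)–(C8) with probability tending to one. Hence no $\kappa>1/3$ is admissible in Theorems 1 and 2 of Lv and Wang.

### 2.4 Theoretical Results without Incoherence

Suppose $\underline f\le f(0\mid x)\le\overline f$, and let the sparse eigenvalues of $\mathbb Ezz^{\mathrm T}$ lie in $[c_-,c_+]$. Then
$$
R_m\le(\overline f/\underline f)(c_+/c_-).\tag{3}
$$
The next two results show when such bounds suffice by themselves.

**Theorem 3.** *Fix $R<R^*$. The conclusions of Theorem 1 with $t=1$ remain valid when the assumption $\omega_m\le\kappa$ is replaced by $R_m\le R$.*

**Theorem 4.** *Fix $R_0>R^*$ and $\rho_G>0$, and take $p_n,J,h,K$ as in Theorem 2. There is a sequence of models with fixed $s^*$ and the following properties.*

*(i) The covariates are bounded and $\mathbb Ezz^{\mathrm T}=I$. Given $x$, the error is Gaussian, and $f(0\mid x)$ takes two values with ratio $R_0$. In particular, $R_m\le R_0$.*

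*(ii) For every fixed $m$, Conditions (A1)–(A3) hold. The nonzero coefficients do not depend on $n$, and $\|\beta^*\|\le\rho_G$.*

*(iii) With probability tending to one, Algorithm 1 with $s=s^*$ and $S^0=\varnothing$ never stops. After its first step it alternates between two sets, neither of which contains $S^*$.*

**Remark 3.** By (3), $R^*$ is the exact threshold for $\overline f/\underline f$ when $\mathbb Ezz^{\mathrm T}=I$. The complexity bound in Theorem 5 of Lv and Wang involves the number of iterations $N_1(s)$. With probability tending to one, $N_1(s^*)=O(\log n)$ under Theorem 3, and $N_1(s^*)=\infty$ under Theorem 4.

**Remark 4.** The Hessian weighting is responsible for this failure. Suppose the spectrum of $H$ lies in $[1,R]$ with $R<2+\sqrt3\approx3.73$. Then $2H/(R+1)$ has restricted isometry constants below $1/\sqrt3$. By Foucart's theorem, the population iteration with the scalar step $2/(R+1)$ recovers $S^*$ for singleton groups. For $R^*<R<2+\sqrt3$, the weighted iteration can cycle on the same matrix.

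## 3 Extremal examples

In this section the groups are singletons and there is no intercept. For a set $A$ of variables, $e_A$ is its indicator vector divided by $\sqrt{|A|}$. A population step $S\to S'$ is *strict* if every score in $S'$ exceeds every score outside $S'$.

**Example 1 (a false fixed point).** Let $(2+t^{-1/2})^{-1}<\omega<1/2$. Split the variables into sets $A$ and $B$ of sizes $N_1$ and $N_2$. Put $g=e_A+e_B$, and let $H$ be the matrix $I-\omega gg^{\mathrm T}$ with its diagonal reset to one. Then $H\succeq(1-2\omega)I$. For disjoint sets $U$ and $V$,
$$
\|H_{UV}\|=\omega\|g_U\|\|g_V\|\le\omega\|g\|^2/2=\omega .
$$

Take $\beta^*=e_A$ and $s=N_2$, and put $c_i=1-\omega+\omega/N_i$. At $S=B$, equation (1) gives
$$
v=e_A+\frac{\omega}{c_2}e_B,\qquad Hv=\frac{c_1c_2-\omega^2}{c_2}\,e_A .
$$
As $N_1\to\infty$ with $N_2/N_1\to t$, the ratio of a score in $B$ to a score in $A$ is
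$$
\frac{\omega}{c_1c_2-\omega^2}\sqrt{\frac{N_1}{N_2}}\ \longrightarrow\ \frac{\omega}{(1-2\omega)\sqrt t}>1 .
$$
So $B\to B$ is a strict step for large $N_1$, although $B$ contains no active variable.

**Example 2 (a cycle).** Let $R>R^*$, $d=(R+1)/2$ and $b=1/(R+1)$. Since $R>1+\sqrt2$, we have $1+b<d<R(1-b)$. We may therefore define $\sigma_\pm>0$ by
$$
2R\sigma_\pm^2=\{d-(1\pm b)\}\{R(1\pm b)-d\}.\tag{4}
$$
Put $\sigma^2=\sigma_+^2+\sigma_-^2$. Adding the two equations gives $R\sigma^2=(R-1)^2/4-Rb^2$, so
$$
R\sigma^2-(1-b)^2=\frac{(R-1)^2}{4}-\frac{R}{R+1}>0 .\tag{5}
$$

Take disjoint sets $A_1,A_2,B$ of $N$ variables each. Split $B$ into $B_+$ and $B_-$ with $|B_\pm|/N\to\sigma_\pm^2/\sigma^2$ as $N\to\infty$. Define
$$
e_\pm=(e_{A_1}\pm e_{A_2})/\sqrt2,\qquad v_\pm=(1\pm b)e_\pm+\sqrt2\,\sigma_\pm e_{B_\pm}.
$$
By (4), the four nonzero vectors $de_\pm-v_\pm$ and $Rv_\pm-de_\pm$ are mutually orthogonal. They span the vectors that are constant on each of $A_1,A_2,B_+,B_-$. Define a symmetric matrix $H$ by assigning

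* eigenvalue $R$ to $de_\pm-v_\pm$, and to the zero-sum vectors supported on $B_+$ or on $B_-$;
* eigenvalue $1$ to $Rv_\pm-de_\pm$, and to the zero-sum vectors supported on $A_1$ or on $A_2$.

Since $(R-1)v_\pm=(de_\pm-v_\pm)+(Rv_\pm-de_\pm)$, we have $Hv_\pm=de_\pm$. As $N\to\infty$, the diagonal entries of $H$ tend to $1$ on $A_1\cup A_2$ and to $R$ on $B$.

Take $\beta^*=e_{A_1}+e_{A_2}$ and $s=s^*=2N$. At $S=A_2\cup B$, the vector
$$
v=(v_++v_-)/\sqrt2=e_{A_1}+b\,e_{A_2}+\sigma_+e_{B_+}+\sigma_-e_{B_-}
$$
satisfies $Hv=d\,e_{A_1}$, and hence solves (1). By (2), the scores multiplied by $\sqrt N$ converge to
$$
d\ \text{ on }A_1,\qquad 1-b\ \text{ on }A_2,\qquad \sqrt R\,\sigma\ \text{ on }B .
$$
By (5), the scores on $A_2$ are the smallest. Thus $A_2\cup B\to A_1\cup B$ is strict for large $N$. At $S=A_1\cup B$, the solution of (1) is $(v_+-v_-)/\sqrt2$, and the same calculation gives the strict step back.

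## 4 Concluding Remarks

We have found the exact range of the incoherence constant for Hessian-weighted support detection when $s^*\le s\le4s^*$, and the exact condition number that makes incoherence unnecessary when $s=s^*$. The first threshold is attained by a false fixed point and the second by a cycle. Both are worst-case thresholds over all sparsity levels.

Several questions remain. For $t=s/s^*>4$, we only locate the incoherence threshold between $(1+\sqrt{2+1/t})^{-1}$ and $(2+t^{-1/2})^{-1}$. For $s>s^*$, we prove that all late iterates contain $S^*$, but not that the inactive groups among them stop changing. We do not study the choice of $s$ by an information criterion. Finally, the counterexamples use an initial set allowed by the existing theory, and they do not exclude better guarantees for a particular initializer such as the adaptive Lasso.

## Supplementary Material

### S1 Deterministic inequalities

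The first lemma is a weighted form of decoupling by random partitions (Bourgain and Tzafriri, 1987). Here the probability with which a block is assigned to each side depends on the vectors being tested.

**Lemma 1.** *Let $W$ be a block matrix with zero diagonal blocks, and suppose $\|W_{AB}\|\le\omega$ for all disjoint sets of blocks $A,B$. If $w=Wv$, then*
$$
\sum_j(\|w_j\|-\omega\|v_j\|)_+^2\le\omega^2\|v\|^2 .
$$

*Proof.* We may assume $\omega>0$. Fix a vector $g$, put $r_j=\|g_j\|+\|v_j\|$, and discard the blocks with $r_j=0$. Independently over $j$, set
$$
(X_j,Y_j)=\begin{cases}(r_jg_j/\|g_j\|,\ 0)&\text{with probability }\|g_j\|/r_j,\\ (0,\ r_jv_j/\|v_j\|)&\text{with probability }\|v_j\|/r_j.\end{cases}
$$
Then $\mathbb EX=g$ and $\mathbb EY=v$. Because the diagonal blocks vanish, $\mathbb EX^{\mathrm T}WY=g^{\mathrm T}Wv$. The vectors $X$ and $Y$ have disjoint block supports, so $2X^{\mathrm T}WY\le\omega(\|X\|^2+\|Y\|^2)=\omega\sum_jr_j^2$. Hence
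$$
2g^{\mathrm T}w\le\omega\sum_j(\|g_j\|+\|v_j\|)^2.\tag{6}
$$
Let $\xi_j=(\|w_j\|-\omega\|v_j\|)_+$, and choose $g_j$ in the direction of $w_j$ with norm $\xi_j/\omega$. Then
$$
2g_j^{\mathrm T}w_j-\omega(\|g_j\|+\|v_j\|)^2=\xi_j^2/\omega-\omega\|v_j\|^2 .
$$
Summing over $j$ and using (6) proves the lemma. ∎

Taking $g=\pm v$ in (6) gives $\|G_{T^+T^+}-I\|\le2\omega_m$ for $|T|\le m$. In particular, the population refits are unique when $\omega_m<1/2$.

As in Foucart (2011) and Huang et al. (2018), we next compare the scores of active groups with those of inactive groups.

**Lemma 2.** *Let $u$ be given by (2) at a set $S$. Let $A\subseteq S^*$ and $B\subseteq\mathcal C\setminus S^*$, with $|S\cup S^*\cup B|\le m$. Use the notation of Proposition 1.*

*(i) If $\omega_m\le\omega<1/2$, then*
$$
\sum_{j\in A}\beta_j^{*\mathrm T}H_{jj}\beta_j^*\le q_1a_D(S)^2+M\bar\omega\,(t\|u_A\|^2-\|u_B\|^2).
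$$

*(ii) If $R_m\le R$, then*
$$
\|\beta_A^*\|^2\le q_2a(S)^2+\frac{1+1/R}{\lambda_-}(\|u_A\|^2-\|u_B\|^2).
$$

*Proof.* Put $T=S\cup S^*\cup B$. The vector $v$ is supported on $T^+$, and we restrict all vectors and matrices to these blocks.

(i) The change of coordinates $\theta\mapsto D^{1/2}\theta$ leaves the scores unchanged, so we may assume $H=G$. Put $w=(G-I)v$. Then $u_j=\beta_j^*+w_j$ for $j\in T$, and $w_j=-v_j$ for $j\in S^+$. Define
$$
c_j=\bar\omega\|v_j\|^2\quad(j\in S^+),\qquad c_j=(\|w_j\|-\omega\|\beta_j^*\|)_+^2\quad(j\in T\setminus S).
$$
Since $(1-\omega)^2-\omega^2=\bar\omega$, Lemma 1 and (1) give
$$
\sum_{j\in T^+}c_j\le\omega^2a_D(S)^2.\tag{7}
$$
There are three cases.

* If $j\in B$, then $c_j$ equals $\bar\omega\|u_j\|^2$ when $j\in S$ and $\|u_j\|^2$ otherwise. Thus $c_j\ge\bar\omega\|u_j\|^2$.
* If $j\in A\cap S$, then $\|\beta_j^*\|\le\sqrt{c_j/\bar\omega}+\|u_j\|$.
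* If $j\in A\setminus S$, then $\|\beta_j^*\|\le\|w_j\|+\|u_j\|$. Thus $(1-\omega)\|\beta_j^*\|\le\sqrt{c_j}+\|u_j\|$.

In the last two cases, the Cauchy–Schwarz inequality gives $\|\beta_j^*\|^2\le M(c_j+t\bar\omega\|u_j\|^2)$. By (7) and the first case, $\sum_{j\in A}c_j\le\omega^2a_D(S)^2-\bar\omega\|u_B\|^2$. Summing over $A$ proves (i).

(ii) Rescale $H$ so that $\lambda_-=1$, and put $\psi=Hv$ and $d=(R+1)/2$. On $T^+$ we have $(H-I)(H-RI)\preceq0$, so $(\psi-v)^{\mathrm T}(\psi-Rv)\le0$. Define
$$
c_j=R\|v_j\|^2\quad(j\in S^+),\qquad c_j=\|\psi_j-d\beta_j^*\|^2\quad(j\in T\setminus S).
$$
By (1), the preceding inequality reads
$$
\sum_{j\in T^+}c_j\le\tfrac14(R-1)^2a(S)^2.\tag{8}
$$
Since $I\preceq H_{jj}\preceq RI$, the three cases are now as follows.

* If $j\in B$, then $c_j\ge\|u_j\|^2$.
* If $j\in A\cap S$, then $\|\beta_j^*\|\le\|v_j\|+\|\theta_j^S\|\le\sqrt{c_j/R}+\|u_j\|$.
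* If $j\in A\setminus S$, then $d\|\beta_j^*\|\le\sqrt{c_j}+\|\psi_j\|\le\sqrt{c_j}+\sqrt R\|u_j\|$.

Note that $(1+R)/d^2=4/(R+1)\le1+1/R$. The Cauchy–Schwarz inequality thus gives $\|\beta_j^*\|^2\le(1+1/R)(c_j+\|u_j\|^2)$ for every $j\in A$. Summing over $A$, and using (8) and the first case, proves (ii). ∎

*Proof of Proposition 1.* Take $t=1$ in part (ii). Let $S=S^k$ and $A=S^*\setminus S^{k+1}$. Then
$$
|S^{k+1}\setminus S^*|=s-s^*+|A|\ge t|A| .
$$
Choose $B\subseteq S^{k+1}\setminus S^*$ with $|B|=\lceil t|A|\rceil$, so that $|S\cup S^*\cup B|\le m$. Every score in $B$ is at least every score in $A$. Hence $t\|u_A\|^2\le\|u_B\|^2$, and Lemma 2 gives both recursions.

The inequality $q_1<1$ is equivalent to the pair
$$
\omega^2<t\bar\omega^2,\qquad \omega^2(1+1/t)<\bar\omega .
$$
These say that $\omega<(2+t^{-1/2})^{-1}$ and $\omega<(1+\sqrt{2+1/t})^{-1}$. The first implies the second exactly when $t\le4$. Finally, $q_2=(R-1)(R-1/R)/4$ increases in $R\ge1$ and equals one at $R^*$. ∎

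### S2 Comparison of sample and population scores

Below, $C$ denotes constants that do not depend on $n$. Put $\delta_n=h+\sqrt{\zeta_n/(nh)}$. Then $\delta_n\to0$, and $\eta_n\le\delta_n$ for large $n$. The concentration steps are standard for smoothed quantile regression; compare Tan et al. (2022).

**Lemma 3.** *Assume (A1)–(A3) and $m>s_{\max}+s^*$. There is a constant $a_0>0$ such that the following holds with probability tending to one, simultaneously for all $S$ with $|S|\le s_{\max}$ and $a=a(S)\le a_0$.*

*The sample refit is unique and every $\hat H_{jj}$ is positive definite. Put $\gamma=a+\delta_n$ and $\nu=\gamma a+\eta_n$. For every $U\subseteq\mathcal C$ with $|S\cup S^*\cup U|\le m$,*
$$
\big|\,\|\Delta_U\|-\|u_U\|\,\big|\le C(\gamma\|u_U\|+\nu).\tag{9}
$$
*If also $U\cap S^*=\varnothing$, then $\|u_U\|\le Ca$.*

*Proof.* In the first two steps, $|T|\le m$ and $g$ is a unit vector supported on $T^+$.

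*Step 1: the gradient.* Let $\bar K$ be the distribution function of $K$. Then
$$
g^{\mathrm T}\nabla L(\theta^*)=\frac1n\sum_i\{\bar K(-\epsilon_i/h)-\tau\}z_i^{\mathrm T}g .
$$
By (A2) and the symmetry of $K$, $\mathbb E\{\bar K(-\epsilon/h)\mid x\}=\tau+O(h^2)$ uniformly in $x$. The summands are sub-Gaussian. There are $\exp\{O(\zeta_n)\}$ choices of $T$ and of $g$ in a $1/4$-net. A union bound gives, with probability tending to one,
$$
\max_T\|\nabla_{T^+}L(\theta^*)\|\le C\eta_n.\tag{10}
$$

*Step 2: the Hessian.* Let $\theta-\theta^*$ be supported on $T^+$ and have norm at most one. The quantity $g^{\mathrm T}\nabla^2L(\theta)g$ is the average of
$$
Z_i=K_h\{z_i^{\mathrm T}(\theta-\theta^*)-\epsilon_i\}(z_i^{\mathrm T}g)^2 .
$$
Conditioning on $x_i$ and using (A1) and (A2) gives
$$
|\mathbb EZ_i-g^{\mathrm T}Hg|\le C(\|\theta-\theta^*\|+h),\qquad \mathbb EZ_i^l\le l!\,C^lh^{1-l}\quad(l\ge2).
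$$
Apply Bernstein's inequality, with a union bound over $T$, a $1/4$-net for $g$ and an $n^{-4}$-net for $\theta$. There are again $\exp\{O(\zeta_n)\}$ choices. With probability tending to one, all deviations from the mean are at most $C\sqrt{\zeta_n/(nh)}$.

With probability tending to one we also have $\max_{i,T}\|z_{i,T^+}\|^2\le C\zeta_n\le n$. Since $K$ is Lipschitz and $h\ge1/n$, moving $\theta$ by $n^{-4}$ changes the restricted Hessian by at most $Ch^{-2}n^{-4}n^{3/2}\le Cn^{-1/2}$. Therefore, uniformly in $T$ and $\theta$,
$$
\|\nabla^2_{T^+T^+}L(\theta)-H_{T^+T^+}\|\le C(\|\theta-\theta^*\|+\delta_n).\tag{11}
$$
Integrating (11) and using (10) gives
$$
\|\{\nabla L(\theta)-H(\theta-\theta^*)\}_{T^+}\|\le C\{\eta_n+(\|\theta-\theta^*\|+\delta_n)\|\theta-\theta^*\|\}.\tag{12}
$$

*Step 3: the refit.* Take $T=S\cup S^*\cup U$. By (A1) and (A2), $\lambda_+\le C$. Comparing $\theta^S$ with the truncation of $\theta^*$ to $S^+$ gives $\|v\|\le\sqrt{R_m}\,a\le Ca$. By (2), this proves the last assertion of the lemma.

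By (1) and (12), $\|\nabla_{S^+}L(\theta^S)\|\le C\nu$. The restriction of $L$ to $S^+$ is convex. For small $a_0$ and large $n$, (11) shows that it is $\lambda_-/2$-strongly convex on a ball of fixed radius around $\theta^S$. After decreasing $a_0$ if necessary, its minimizer is unique and satisfies $\|\hat\theta-\theta^S\|\le C\nu$.

It follows that $\|\hat\theta-\theta^*\|\le C(a+\eta_n)$. Then (11) and (12) give
$$
\|\hat H_{jj}-H_{jj}\|\le C\gamma\quad(j\in U),\qquad \|\{\nabla L(\hat\theta)+Hv\}_U\|\le C\nu .
$$
Any singleton may serve as $U$, so every $\hat H_{jj}$ is positive definite.

*Step 4: the scores.* The number $\|\Delta_j\|^2$ equals $\hat\theta_j^{\mathrm T}\hat H_{jj}\hat\theta_j$ for $j\in S$, and $\nabla_jL(\hat\theta)^{\mathrm T}\hat H_{jj}^{-1}\nabla_jL(\hat\theta)$ otherwise. Replacing $\hat H_{jj}$ by $H_{jj}$ changes it by a factor $1+O(\gamma)$. Replacing $\hat\theta$ by $\theta^S$ and $-\nabla L(\hat\theta)$ by $Hv$ then changes the norm over $U$ by $O(\nu)$. This proves (9). ∎

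### S3 Proofs of Theorems 1 and 3

For Theorem 1, put $V=a_D^2$ and $q=q_1$, evaluated at $\omega=\kappa$. For Theorem 3, put $V=a^2$, $q=q_2$ and $t=1$. In both cases $q<1$ is a constant, and $V$ is within constant factors of $a^2$.

Work on the event of Lemma 3. Suppose $a=a(S^k)\le a_1$, where $a_1\le a_0$ is a small constant. Choose $A$ and $B$ as in the proof of Proposition 1, now for the sample iterates. The selection rule gives $\sqrt t\|\Delta_A\|\le\|\Delta_B\|$. By Lemma 3,
$$
\|u_B\|\le Ca,\qquad \sqrt t\|u_A\|\le\|u_B\|+C\nu .
$$
Consequently,
$$
t\|u_A\|^2-\|u_B\|^2\le C(a\nu+\nu^2)\le C(\gamma a^2+a\eta_n+\eta_n^2).
$$
Insert this in Lemma 2 and apply Young's inequality to $a\eta_n$. For small $a_1$ and large $n$, we obtain
$$
V(S^{k+1})\le\bar q\,V(S^k)+C\eta_n^2,\qquad \bar q=(1+q)/2<1 .
$$
If $\rho_G$ is a sufficiently small multiple of $a_1$, induction shows that $a(S^k)\le a_1$ for all $k$, and that
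$$
a(S^k)^2\le C\bar q^{\,k}\rho_G^2+C\eta_n^2 .
$$
Since $\eta_n^2\ge1/n$, the right side is below $C_1^2\eta_n^2\le\vartheta_{\min}^2$ for $k\ge C_2\log n$, provided $C_1$ and $C_2$ are large. This forces $S^k\supseteq S^*$. If $s=s^*$, two consecutive such sets both equal $S^*$, so the algorithm stops. ∎

### S4 Proofs of Theorems 2 and 4

For Theorem 2, use Example 1 with $\omega<\kappa$, $N_1$ large and $N_2+1=t(N_1+1)$. For Theorem 4, use Example 2 with $R^*<R<R_0$ and $N$ large. In each case we have a fixed matrix and strict steps $S_1\to S_2\to S_1$. In Example 1, $S_1=S_2=B$.

*Step 1: starting from the empty set.* Add one active variable $\star$, increase $s$ by one, and for small $\mu>0$ set
$$
H_{\star\star}=1,\qquad H_{j\star}=H_{\star j}=\mu\,\mathbb I(j\in S_1),\qquad \beta_\star^*=\mu^{-2}.
$$
At $S=\varnothing$, the score of variable $j$ is $|(H\beta^*)_j|/\sqrt{H_{jj}}$. As $\mu\to0$, it has order $\mu^{-2}$ at $\star$, has order $\mu^{-1}$ on $S_1$, and is bounded elsewhere. Thus $\varnothing\to S_1\cup\{\star\}$ is strict.

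When $\star\in S$, the solution of (1) does not depend on $\beta^*_\star$. As $\mu\to0$, the score of $\star$ therefore diverges, and the other scores converge to their original values. So the two steps between $S_1\cup\{\star\}$ and $S_2\cup\{\star\}$ are strict.

Adding $\star$ changes the extreme eigenvalues, and the incoherence constant in Example 1, by $O(\mu)$. Fix a small $\mu$ and call the resulting matrix $H_0$. In the first case, $H_0$ is positive definite, has unit diagonal and has incoherence below $\kappa$. In the second case, we multiply $H_0$ by a scalar so that $I\preceq H_0\preceq R_0I$. This does not change the ranking of the scores.

*Step 2: the statistical models.* Call the variables indexing $H_0$ the core. Let $\xi$ be a vector of independent random signs, of the same dimension. Let all covariates outside the core be further independent random signs, with zero coefficients. Independently, let $\epsilon_0$ be a unit-variance Gaussian variable with $\tau$th quantile zero, and let $f_0$ be its density at zero.

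For Theorem 2, take $x_{\rm core}=H_0^{1/2}\xi$ and $\epsilon=\epsilon_0$.

For Theorem 4, put $P=(H_0-I)/(R_0-1)$, so that $0\preceq P\preceq I$. Let $x_\circ$ be one covariate outside the core, and take
$$
(x_{\rm core},\epsilon)=\begin{cases}\big((2P)^{1/2}\xi,\ \epsilon_0/R_0\big),&x_\circ=1,\\ \big(\{2(I-P)\}^{1/2}\xi,\ \epsilon_0\big),&x_\circ=-1.\end{cases}
$$
Then $\mathbb Ezz^{\mathrm T}=I$, and the core block of the Hessian is $f_0(R_0P+I-P)=f_0H_0$.

In both models the covariates are bounded, and (A1)–(A3) hold for each fixed $m$. The core block of the Hessian is $f_0H_0$. By the symmetry of $\xi$, the Hessian entries linking the core to the intercept or to other covariates vanish. At any subset of the core, the population scores outside the core are therefore zero. The steps found in Step 1 remain strict.

*Step 3: the sample iteration.* Multiply $\beta^*$ by a constant $\varsigma>0$. At each of the at most three sets visited, the selected population scores exceed the others by at least $c\varsigma$, for some $c>0$. The omitted signal and all scores are at most $C\varsigma$.

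For small $\varsigma$, apply (9) to singletons. With probability tending to one, every sample score at these sets differs from its population value by at most
$$
C(\varsigma^2+\varsigma\delta_n+\eta_n).
$$
Fix $\varsigma$ so small that $C\varsigma<c/4$ and $\|\beta^*\|\le\rho_G$. For large $n$ the error is below $c\varsigma/2$, so the sample algorithm takes the same steps as the population iteration.

For a given sample, each step depends only on the current set. In the first model, the algorithm therefore stops at $B\cup\{\star\}$, whose only active variable is $\star$. In the second, it alternates forever between $A_2\cup B\cup\{\star\}$ and $A_1\cup B\cup\{\star\}$. ∎
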